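# On Exact Penalty Parameters for Randomly Perturbed Problems over Weakly Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quy and Muu penalized the gap function in the dual form of optimization over a weakly efficient set, and proved exactness for linear criteria and concave objectives. For affine fractional criteria exactness can fail, even with two criteria in the plane. We prove that it is restored, on any polytope and for any number of criteria, by adding one random affine function of size $\sigma$ to all numerators. With probability at least $1-\delta$, a parameter of order $(\sigma\delta)^{-2}$ makes every local minimizer of the perturbed penalized problem feasible, simultaneously for all normalized Lipschitz semiconcave objectives. For a fixed number of criteria with data bounded in terms of $K$, on a polytope with vertices in $\{0,\dots,K\}^n$, a parameter polynomial in $n$, $K$, $1/\sigma$ and $1/\delta$ is exact for global minimizers. The underlying estimate applies to biaffine penalties on products of polytopes with rational side constraints. In that generality the order $\sigma^{-2}$ is optimal.

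## 1. Introduction

In optimization over an efficient set, and in bilevel programming, the feasible points are the solutions of another optimization problem. Once weights or multipliers $\lambda$ are introduced, feasibility becomes an equation $h(\lambda,x)=0$, where $h\ge0$ is a gap function. One may then minimize $f+th$ in place of the objective $f$. Two questions decide whether this is useful: does some finite $t$ give the true solutions, and how large must it be?

For linear inner problems and concave $f$, a finite $t$ exists [5, 12]. Quy and Muu [12] also applied the method to weakly efficient sets of affine fractional problems. Their exactness theorem needs $h(\lambda,\cdot)$ to be concave, whereas here it is convex, so they obtained only convergence as $t\to\infty$. They stressed that an exact parameter is hard to determine, and estimated it in one special bilevel case. For nonlinear inner problems, the exactness theorems in [8, 10] use a root of the penalty or regularity assumptions. Infeasible local minimizers of the gap penalty are a further obstacle [17].

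We answer both questions for randomly perturbed problems, in the spirit of smoothed analysis [15]. Theorem 3.1 treats a biaffine penalty on a product of polytopes, with rational side constraints whose right-hand side is drawn from a cube of side $\sigma$. The probability that the penalty threshold exceeds $T$ is at most $C/(\sigma\sqrt T)$. One threshold serves all normalized Lipschitz semiconcave objectives, and the exponent depends on neither dimensions nor degrees.

Theorem 4.1 gives the same estimate for the penalty of [12] with affine fractional criteria, and excludes infeasible local minimizers. Proposition 4.1 shows that, generically, this penalty also computes the infimum over the efficient set, a problem that [12] had to leave aside. Theorem 4.2 gives a polynomial exact parameter for a fixed number of criteria on integral polytopes with polynomially bounded data. Such polytopes may have exponentially many faces.

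The closest earlier results concern complementarity constraints. Scholtes and Stöhr [14] proved that the linear independence qualification is generic. Under that qualification, Hu and Ralph [6] and Anitescu, Tseng and Wright [1] analysed second-order points of the product penalty. For one smooth objective and ordinary complementarity constraints, generic finiteness of the parameter can be extracted from these works, and we borrow from them the use of a direction of negative curvature. Other genericity results appear in [4, 7]. Our contribution is the quantitative estimate, its uniformity in the objective, and its consequences for fractional criteria. The derivative bounds we use are of the kind found in quantitative Sard theory [16], and Lemma 4.1 is a variant of the isolation lemmas in [11, 13].

## 2. The Problem Statement and Examples

Norms are Euclidean. Put
$$q_{w,a}(w'):=\langle a,w'-w\rangle+\tfrac12|w'-w|^2 .$$
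Let $W$ be a polytope of diameter $D$. We call $f:W\to\mathbb R$ *admissible* if for each $w\in W$ there is a vector $a$ with $|a|\le1$ such that $f\le f(w)+q_{w,a}$ on $W$. Subdividing segments shows that such an $f$ is 1-Lipschitz. Functions with Lipschitz gradient, Lipschitz concave functions, and their sums become admissible after division by a constant.

Let $Z\subset W$ be closed, and let $h\ge0$ be continuous on $Z$. Consider
$$\min\{f(w)\mid w\in Z,\ h(w)=0\},\tag{P}$$
$$\min\{f(w)+th(w)\mid w\in Z\}.\tag{P$_t$}$$
The parameter $t$ is *exact* if these problems have the same global solutions.

For any set $Z$ and function $h$, call $w\in Z$ *$t$-critical* for $(Z,h)$ if it is a local minimizer of $q_{w,a}+th$ on $Z$ for some $|a|\le1$. A $t$-critical point is also $T$-critical for $0<T<t$: multiply by $T/t$ and then enlarge the quadratic term. Define the *threshold*
$$\tau:=\sup\{t>0\mid \text{some $t$-critical } w \text{ satisfies } 0<th(w)\le D\},\tag{1}$$
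with $\sup\emptyset=0$. It does not depend on $f$.

**Lemma 2.1.** *Let $f$ be admissible and $t>\tau$.*

(i) *Every local minimizer $w$ of* (P$_t$) *with $th(w)\le D$ satisfies $h(w)=0$.*

(ii) *If* (P) *is feasible, then $t$ is exact.*

*Proof.* A local minimizer of (P$_t$) is $t$-critical, which gives (i). If $w$ solves (P$_t$) and $w^0$ is feasible for (P), then $th(w)\le f(w^0)-f(w)\le D$. Hence $h(w)=0$. The optimal values therefore agree, and so do the solution sets. ∎

Our general problem has the form
$$W=\Lambda\times X,\qquad Z=\{(\lambda,x)\in W\mid Q(\lambda,x)=u\}.\tag{2}$$
Here $\Lambda$ and $X$ are polytopes. The function $h$ is nonnegative on $W$ and *biaffine*, that is, affine in $\lambda$ and in $x$ separately. The map $Q$ is rational with values in $\mathbb R^k$, and its denominators do not vanish on $W$. We write $\tau(u)$ for the threshold.

### 2.1. Optimization Over the Efficient and Weakly Efficient Sets

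Let $X\subset\mathbb R^n$ be a polytope with more than one point. Let $a_i,b_i$ $(i=1,\dots,p)$ be affine functions with $b_i>0$ on $X$. Identify $u\in\mathbb R^{n+1}$ with the affine function $u(x)=u_0+\sum_ju_jx_j$, and consider
$$\operatorname{vmin}\Big\{\Big(\frac{a_1(x)+u(x)}{b_1(x)},\dots,\frac{a_p(x)+u(x)}{b_p(x)}\Big)\ \Big|\ x\in X\Big\}.\tag{VP$_u$}$$
Denote its efficient and weakly efficient sets by $E_u$ and $WE_u$. Let $S=\{\lambda\in\mathbb R^p\mid\lambda\ge0,\ \sum\lambda_i=1\}$ and $b_\lambda=\sum\lambda_ib_i$. Put
$$\psi_u(\lambda,x;y):=\sum_{i=1}^p\lambda_i\big[(a_i+u)(x)\,b_i(y)-(a_i+u)(y)\,b_i(x)\big],$$
$$h_u(\lambda,x):=\max_{y\in X}\psi_u(\lambda,x;y).$$
This is the penalty function of [12, Proposition 2.1]. It is nonnegative, and convex in $x$.

By a theorem of Malivert [9], a point $x\in X$ belongs to $WE_u$ if and only if $h_u(\lambda,x)=0$ for some $\lambda\in S$. It belongs to $E_u$ if and only if such a $\lambda$ exists with all components positive. Minimization over $WE_u$ is thus Problem (P) with
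$$Z=W=S\times X,\qquad h=h_u.\tag{3}$$

**Proposition 2.1.** *For the data* (3), *Problem* (P) *is feasible, and every $t$-critical point satisfies $th_u\le D$.*

*Proof.* The function $\psi_u(\lambda,x;y)$ is biaffine and antisymmetric in $(x,y)$. By the minimax theorem, for each $\lambda$ there is an $\bar x\in X$ with $h_u(\lambda,\bar x)=0$. Convexity gives
$$h_u(\lambda,x+s(\bar x-x))\le(1-s)h_u(\lambda,x)\qquad(0\le s\le1).$$
If $(\lambda,x)$ is $t$-critical, letting $s\downarrow0$ yields $th_u(\lambda,x)\le|\bar x-x|\le D$. ∎

*Example 1.* Without perturbation, there may be no exact parameter. Take $X=\{x\in\mathbb R^2\mid x\ge0,\ x_1+x_2\le1\}$, put $r=x_1+x_2$, and use the criteria $r$ and $-r/(1+x_1)$.

If $x_1>0$, then any point $(0,r')$ with $r/(1+x_1)<r'<r$ is strictly better in both criteria. So $f=-x_1$ has optimal value $0$ on $WE_0$. For $x=(s,0)$ and $\lambda=(1+s,1)/(2+s)$, however,
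$$\psi_0(\lambda,x;y)=\frac{s(s-y_1)}{2+s},\qquad f+th_0=-s+\frac{ts^2}{2+s}.$$
For every $t$, the last expression is negative when $s>0$ is small.

### 2.2. Bilevel Programming

Suppose the leader chooses $z$, and the follower minimizes $\varphi(z,v)+\langle u^1,v\rangle$ subject to $g(z,v)\le u^2$. Let $\varphi$ and the components of $g$ be polynomials convex in $v$. Assume that the leader confines $(z,v)$ to a polytope, and that every optimal response in this polytope has a Lagrange multiplier in a given nonnegative box $\Lambda$.

Introduce slacks $s$ in a sufficiently large nonnegative box, and set
$$x=(z,v,s),\qquad Q=\big(-\nabla_v\varphi-(\nabla_vg)^T\lambda,\ g+s\big),\qquad h=\langle\lambda,s\rangle .$$
The optimistic bilevel problem then has the form (2), and $h$ is the follower's duality gap. This is the nonlinear counterpart of the dual form in [12].

## 3. Penalty Functions Under Random Perturbation

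From now on, $u$ is uniformly distributed in an axis-parallel cube $\mathcal C$ of side $\sigma\le1$. We use two standard facts.

**(S1)** [3] Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic set either has interior points or lies in an algebraic hypersurface. A semialgebraic set-valued map has a semialgebraic selection. A semialgebraic function is $C^2$ on an open set containing almost every point of its domain.

**(S2)** [2, Chapter 14] Suppose a subset of $\mathbb R$ is defined by a formula with at most $j$ quantifier blocks. Let $\ell\ge2$ bound the numbers of variables and polynomials and the degrees. Then the set is a union of at most $2^{\ell^{c_j}}$ points and intervals, where $c_j$ depends only on $j$. The real coefficients are arbitrary.

**Theorem 3.1.** *For the data* (2) *there is a constant $C$ such that*
$$\Pr\{\tau(u)>T\}\le\frac{C}{\sigma\sqrt T}\qquad(T>0).\tag{4}$$
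*It depends only on $\Lambda$, $X$, $h$, $k$, the degree of $Q$, and a bound for the first two derivatives of $Q$ on $W$. Moreover, $\tau(u)$ is finite outside an algebraic hypersurface.*

*Consequently, with probability at least $1-\delta$, either* (P) *is infeasible or every $t>(C/(\sigma\delta))^2$ is exact for all admissible objectives.*

The proof selects an infeasible critical point for each bad $u$. This selection is a right inverse of $Q$, and it lets us correct a motion so that the side constraints remain satisfied. Its derivatives can be large only on a small set. Two lemmas make this precise.

**Lemma 3.1.** *Let $g$ be $C^1$ on an open set $\Omega\subset\mathcal C\subset\mathbb R^k$. Suppose that on every axis-parallel line, each level set of $g$ has at most $\nu$ isolated points. Then, for $R,\eta>0$,*
$$\Pr\{u\in\Omega,\ |g(u)|\le R,\ \max_j|\partial_jg(u)|>R/\eta\}\le 2k\nu\eta/\sigma .$$

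*Proof.* On a line parallel to the $j$th axis, change of variables gives
$$\int_{\{|g|\le R\}}|\partial_jg|\,du_j=\int_{-R}^R\#\{g=s,\ \partial_jg\ne0\}\,ds\le2R\nu .$$
The part of this line where $|g|\le R$ and $|\partial_jg|>R/\eta$ therefore has length at most $2\nu\eta$. Apply Fubini's theorem and sum over $j$. ∎

**Lemma 3.2.** *Let $U$ be a compact subset of a Euclidean affine space $\mathcal A$, given by polynomial inequalities. Let $Q$ be a rational map from $\mathcal A$ to $\mathbb R^k$ whose denominators do not vanish on $U$, and let $H$ be a polynomial of degree at most two.*

*Let $\ell\ge2$ bound $\dim\mathcal A$, $k$, the number of inequalities and all degrees. Let $M\ge2$ bound the diameter of $U$ and the first two derivatives of $Q$ on $U$. Suppose that some direction $d$ with $|d|\le M$ satisfies*
$$H(w+sd)=H(w)+sH_1(w)-\kappa s^2\qquad(w\in\mathcal A,\ s\in\mathbb R),\tag{5}$$
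*where either* (a) *$\kappa=1$, or* (b) *$\kappa=0$ and $H_1\equiv1$.*

*Let $B_t$ be the set of $u$ for which some $w\in U$ with $|tH(w)|\le M$ is $t$-critical for $(Q^{-1}(u),H)$. Then, for an absolute constant $c_0$,*
$$\Pr(B_t)\le\frac{2^{\ell^{c_0}}M^{c_0}}{\sigma\sqrt t}.$$

*Proof.* Fix $t$, and use orthonormal coordinates with origin in $U$.

*Step 1: a selection.* Given $u\in B_t$, consider the triples $(\varrho,w,a)$ satisfying
$$\varrho\ge1,\quad w\in U,\quad Q(w)=u,\quad |tH(w)|\le M,\quad |a|\le1,$$
together with
$$q_{w,a}(w')+tH(w')\ge tH(w)\quad\text{whenever } Q(w')=u,\ \varrho|w'-w|<1 .$$
They form a nonempty closed set on which $w$ and $a$ are bounded. Hence there is a lexicographically least triple. Let $w(u)$ and $a(u)$ be its last two components.

By (S1), $w(\cdot)$ is $C^2$ on an open set $\Omega$ of full measure in $B_t\cap\mathcal C$. Put
$$G(u):=tH(w(u)),\qquad G_1(u):=tH_1(w(u)).$$
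Consider $G$, $G_1$, the coordinates of $w$, and their first partial derivatives. Their graphs are defined by formulas with a bounded number of quantifier blocks and of size polynomial in $\ell$. By (S2), all these functions satisfy the hypothesis of Lemma 3.1 on $\Omega$, with $\nu=2^{\ell^{O(1)}}$ independent of $t$.

*Step 2: derivative bounds.* Let $0<\eta\le1$. We write $\lesssim$ for an inequality up to a fixed polynomial in $M$ and $\ell$.

The coordinates of $w$ and the function $G$ are bounded by $M$. Apply Lemma 3.1 to them, and then to their partial derivatives with $R=M/\eta$. After discarding from $\Omega$ a set of probability $\lesssim\nu\eta/\sigma$, we have
$$|\nabla w|+|\nabla G|\lesssim\eta^{-1},\qquad|\nabla^2w|+|\nabla^2G|\lesssim\eta^{-2}.\tag{6}$$

*Step 3: a curve satisfying the side constraints.* Fix a remaining $u$. Since $Q(w(v))=v$ for all $v\in\Omega$, the implicit function theorem gives a $C^2$ curve $v(s)$ with $v(0)=u$ such that
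$$\gamma(s):=w(v(s))+sd\quad\text{satisfies}\quad Q(\gamma(s))=u$$
for small $|s|$. Differentiate at $s=0$. The map $Q\circ w$ is the identity and has zero second derivative, so
$$v'=-\nabla Q\,d,\qquad v''=-\nabla^2Q(d,d)-2\nabla^2Q(d,\nabla w\,v').$$
Also $\gamma'=\nabla w\,v'+d$ and $\gamma''=\nabla^2w(v',v')+\nabla w\,v''$. By (6),
$$|v'|\lesssim1,\qquad|v''|+|\gamma'|\lesssim\eta^{-1},\qquad|\gamma''|\lesssim\eta^{-2}.\tag{7}$$

*Step 4: optimality along the curve.* By (5) and criticality, the function
$$\phi(s):=q_{w(u),a(u)}(\gamma(s))+G(v(s))+sG_1(v(s))-\kappa ts^2$$
has a local minimum at $0$. From $\phi'(0)=0$ we obtain
$$|G_1(u)|\le|\gamma'|+|\nabla G||v'|\lesssim\eta^{-1}.\tag{8}$$
In case (b) we have $G_1=t$, so $t\lesssim\eta^{-1}$.

Now consider case (a). Since (8) holds at every remaining $u$, we can apply Lemma 3.1 to $G_1$. After discarding another set of probability $\lesssim\nu\eta/\sigma$, we have $|\nabla G_1|\lesssim\eta^{-2}$. The inequality $\phi''(0)\ge0$ then gives
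$$2t\le|\gamma''|+|\gamma'|^2+|\nabla^2G||v'|^2+|\nabla G||v''|+2|\nabla G_1||v'|\lesssim\eta^{-2}.$$

In both cases, if any point remains, then $t\le\Pi/\eta^2$ for a fixed polynomial $\Pi$ in $M$ and $\ell$. For $t\ge2\Pi$, choose $\eta=\sqrt{2\Pi/t}$. Then no point remains, so $\Pr(B_t)\lesssim\nu\eta/\sigma$, as required. For $t<2\Pi$, the asserted bound exceeds one if $c_0$ is large enough. ∎

*Proof of Theorem 3.1.* If $\tau(u)>T$, there is a $T$-critical point $w$ with $0<Th(w)\le D$. Let $U=\Lambda'\times X'$ be the face of $W$ containing $w$ in its relative interior. Then $w$ is also $T$-critical on $Q^{-1}(u)\cap\operatorname{aff}U$. There are three cases.

*Case 1.* The bilinear part of $h$ does not vanish on the directions of $U$. Choose directions of $\Lambda'$ and $X'$ on which it equals $-1$. Together they give a vector $d$ satisfying (5)(a).

*Case 2.* The function $h$ is affine and nonconstant on $U$. Then some $d$ satisfies (5)(b).

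*Case 3.* The function $h$ equals a constant $h_U>0$ on $U$. Then $T\le D/h_U$, and (4) is trivial for $C\ge\sqrt{D/h_U}$.

Applying Lemma 3.2 in the first two cases and summing over the faces proves (4). The set $\{\tau=\infty\}$ is semialgebraic and has measure zero in every cube, so it lies in a hypersurface. The last assertion follows from Lemma 2.1. ∎

*Remark 1 (the order is optimal).* Take $\Lambda=[0,1]$ and $X=[0,1]\times[-2,2]$, with
$$h=\lambda x_1,\qquad Q=\sigma x_2+x_1-\lambda,\qquad\mathcal C=[0,\sigma].$$
One constant $C$ serves all $\sigma\le1$. For $u\in\mathcal C$, the function
$$f=\tfrac18\big[(x_2-u/\sigma)^2-x_1-\lambda\big]$$
is admissible. With $r=x_1+\lambda$, we have on $Z$
$$8(f+th)=r^2/\sigma^2-r+(8t-4/\sigma^2)h .$$
This is at least $-\sigma^2/4$ when $h=0$. For $t<1/(2\sigma^2)$, it is smaller at $x_1=\lambda=\sigma^2/4$, $x_2=u/\sigma$. Hence $\tau(u)\ge1/(2\sigma^2)$ throughout $\mathcal C$. No higher power of $T$ can therefore replace $\sqrt T$ in Theorem 3.1.

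*Remark 2 (the class of objectives).* In the same example, take $f=|x_1-\lambda|^\beta-(x_1+\lambda)^\beta$ with $1\le\beta<2$. It vanishes when $h=0$. At $x_1=\lambda=s$, however, $f+th=ts^2-(2s)^\beta<0$ for small $s>0$. Thus exactness fails for every $u\in\mathcal C$, even for objectives with Hölder continuous gradients. In particular, no linear error bound holds here, so Theorem 3.1 cannot be derived from one.

## 4. Application to Affine Fractional Vector Optimization

In this section $\tau(u)$ denotes the threshold for the data (3). By Lemma 2.1 and Proposition 2.1, every $t>\tau(u)$ is exact for all admissible objectives. Moreover, every local minimizer of (P$_t$) is then feasible for (P).

### 4.1. Arbitrary Polytopes

Let $N(X)$ be the number of nonempty faces of $X$. For a face $X'$, let $\pi_{X'}$ be the orthogonal projection onto the space of vectors perpendicular to $\operatorname{aff}X'$. Let $\Delta(X)$ be the least nonzero value of $|\pi_{X'}(v-v')|$, taken over all faces $X'$ and all vertices $v,v'$ of $X$.

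**Theorem 4.1.** *Let $M\ge2$ bound $1/\Delta(X)$, the absolute values of the coefficients of all $a_i$, $b_i$ and $u\in\mathcal C$, and the values of $|x|$ and $1/b_i(x)$ on $X$. For an absolute constant $c_1$,*
$$\Pr\{\tau(u)>T\}\le\frac{2^{(n+p)^{c_1}}M^{c_1}N(X)^2}{\sigma\sqrt T}\qquad(T>0).\tag{9}$$
*Moreover, $\tau(u)$ is finite outside an algebraic hypersurface.*

*Proof.* Introduce variables $c\in\mathbb R^n$ and $\theta\in\mathbb R$. For $w=(\lambda,x,c,\theta)$, let $Q(w)\in\mathbb R^{n+1}$ be the coefficient vector of the affine function
$$y\longmapsto\theta b_\lambda(y)+\frac{\psi_0(\lambda,x;y)-\langle c,y-x\rangle}{b_\lambda(x)} .$$
We have $\psi_0(\lambda,x;x)=0$ and
$$\psi_u(\lambda,x;y)=\psi_0(\lambda,x;y)+u(x)b_\lambda(y)-u(y)b_\lambda(x).$$
It follows that
$$Q(w)=u\iff\theta=\frac{u(x)}{b_\lambda(x)}\ \text{ and }\ \psi_u(\lambda,x;y)=\langle c,y-x\rangle\ \text{ for all } y\in\mathbb R^n.\tag{10}$$

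Suppose $\tau(u)>T$. Take a $T$-critical point $(\lambda,x)$ with $0<Th_u(\lambda,x)\le D$, and complete it to a point $w$ by (10). Let $S'$ and $X'$ be the faces containing $\lambda$ and $x$ in their relative interiors. Let $X''$ be the face on which $\langle c,\cdot\rangle$ is maximal. Fix a vertex $y''$ of $X''$, write $\pi=\pi_{X''}$, and put
$$\mathcal A=\operatorname{aff}S'\times\operatorname{aff}X'\times\pi(\mathbb R^n)\times\mathbb R,\qquad H(w)=\langle c,y''-x\rangle .$$

A small change of $c$ within $\pi(\mathbb R^n)$ leaves the maximizing face unchanged. By (10), $H$ therefore agrees with $h_u$ near $w$ on $\mathcal A\cap Q^{-1}(u)$. Hence $w$ is $T$-critical for this set and $H$.

We next find a direction $d$ that depends only on the faces.

*Case 1.* The face $X'$ has vertices $v,v'$ with $e:=\pi(v-v')\ne0$. Then $d=(0,\,v-v',\,e/|e|^2,\,0)$ satisfies (5)(a).

*Case 2.* The projection $\pi$ is constant on $X'$. Then $e:=\pi(y''-x)$ is constant on $\mathcal A$, and it is nonzero because $H(w)>0$. Now $d=(0,0,e/|e|^2,0)$ satisfies (5)(b).

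In both cases $|e|\ge\Delta(X)$.

For a suitable $M_1=((n+p)M)^{O(1)}$, the point $w$ belongs to
$$U=\{w\in\mathcal A\mid |w|\le M_1,\ b_\lambda(x)\ge1/M\}.$$
The numbers $|d|$ and $D$, and the first two derivatives of $Q$ on $U$, are also bounded by $((n+p)M)^{O(1)}$. Lemma 3.2 applies with $\ell=O(n+p)$. Summing over at most $2^pN(X)^2$ triples of faces proves (9). The hypersurface statement follows as in Theorem 3.1. ∎

*Remark 3.* Suppose the data are rational numbers and $X$ is given by $m$ inequalities. Then $N(X)\le2^m$, and Cramer's rule allows us to take $\log M$ polynomial in the input length. So, for any number of criteria, one can write down in advance a parameter that is exact with probability at least $1-\delta$. Its binary length is polynomial in the input length and $\log(1/(\sigma\delta))$.

For the efficient set, the weights range over an open simplex, which placed that problem outside the scope of [12]. Generically it has the same value as the weakly efficient problem.

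**Proposition 4.1.** *For $u$ outside an algebraic hypersurface, $WE_u$ is the closure of $E_u$. For such $u$, every admissible $f=f(x)$ and every $t>\tau(u)$ satisfy*
$$\inf_{E_u}f=\min_{S\times X}(f+th_u).$$

*Proof.* The set $WE_u$ is closed and contains $E_u$. Suppose the first assertion fails. By (S1) and (10), on some open set there is a $C^2$ map $w(v)=(\lambda(v),x(v),c(v),\theta(v))$ with
$$Q(w(v))=v,\qquad h_v(\lambda(v),x(v))=0,\qquad x(v)\notin\operatorname{cl}E_v .$$

Fix $u$ in this set, and let $\bar\lambda$ be the barycentre of $S$. The implicit function theorem gives a curve $v=v(s)$ with $v(0)=u$ and
$$Q\big((1-s)\lambda(v)+s\bar\lambda,\ x(v),\ c(v),\ \theta(v)\big)=u .$$
For small $s>0$ the new weights are positive, and $x(v)$ maximizes $\langle c(v),\cdot\rangle$ on $X$. By (10), $x(v(s))\in E_u$. Letting $s\downarrow0$ gives a contradiction.

The formula now follows from exactness and the continuity of $f$. ∎

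### 4.2. Integral Polytopes

The constant in (9) is exponential in general. For fixed $p$ we can obtain a polynomial parameter on integral polytopes. These include simplices, cubes, assignment polytopes, and flow polytopes with integer data of polynomial magnitude.

**Theorem 4.2.** *For each $p$ there is a constant $c(p)$ with the following property. Let the vertices of $X$ lie in $\{0,\dots,K\}^n$. Let the coefficients of all $a_i,b_i$ have absolute value at most $K$, and let $b_i\ge1/K$ on $X$. Draw $u$ uniformly from $[0,\sigma]^{n+1}$, and let $0<\sigma,\delta\le1$. With probability at least $1-\delta$, every*
$$t>\Big(\frac{2nK}{\sigma\delta}\Big)^{c(p)}$$
*is exact for all admissible objectives.*

We shall reduce the problem to polynomially many problems of dimension at most $2p$. A *$\rho$-minimizer* is a point whose value exceeds the minimum by at most $\rho$.

**Lemma 4.1.** *Let $V\subset\{0,\dots,K\}^n$, let $g:V\to\mathbb R$ be fixed, and let $r\ge1$. The probability that the $\rho$-minimizers of $u+g$ on $V$ span an affine space of dimension at least $r$ is at most*
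$$n^r(K+1)^{r(r+1)}(2\rho/\sigma)^r .$$

*Proof.* In this event there are a set $I$ of $r$ coordinates and $r+1$ such minimizers whose projections $z^0,\dots,z^r$ onto $\mathbb R^I$ are affinely independent. Fix $I$, these projections, and all $u_j$ with $j\notin I$. The numbers
$$m_l:=\min\Big\{g(v)+\sum_{j\notin I,\ j\ge1}u_jv_j\ \Big|\ v\in V,\ v_I=z^l\Big\}$$
are then fixed, and the event requires
$$|m_l-m_0+\langle u_I,z^l-z^0\rangle|\le\rho\qquad(l=1,\dots,r).$$
The vectors $z^l-z^0$ have a nonzero integer determinant. So these inequalities confine $u_I$ to a set of volume at most $(2\rho)^r$. Sum over $I$ and the projections. ∎

*Proof of Theorem 4.2.* Put $R=2nK/(\sigma\delta)$ and $z=(\lambda,x)$. Exponents denoted by $O(1)$ depend only on $p$. For $\xi\in\mathbb R^{2p}$, write $g_\xi=\sum_i(\xi_ia_i+\xi_{p+i}b_i)$. Then
$$-\frac{\psi_u(z;y)}{b_\lambda(x)}=u(y)+g_{\xi(z)}(y),\tag{11}$$
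where
$$\xi_i(z)=\frac{\lambda_ib_i(x)}{b_\lambda(x)},\qquad\xi_{p+i}(z)=-\frac{\lambda_i(a_i+u)(x)}{b_\lambda(x)} .$$
Choose $L=R^{O(1)}\ge1$ that bounds $D$, $1/b_\lambda$, $|\xi(z)|$, and the Lipschitz constants of $\xi(\cdot)$ and $h_u$, for every $u$ in the cube. Enlarge it so that $|g_\xi-g_{\xi'}|\le L|\xi-\xi'|$ on $X$.

*Step 1: low-dimensional polytopes.* Let $0<\rho\le1$. Take a $(\rho/L)$-net $\Xi$ of the ball $|\xi|\le L$ with $|\Xi|\le(3L^2/\rho)^{2p}$. Divide the cube into congruent cells of side
$$\sigma'=\sigma/\lceil(1+nK)/\rho\rceil .$$
If $\bar u$ is the centre of the cell containing $u$, then $|u-\bar u|\le\rho$ on $X$.

For $\xi\in\Xi$, let $Y_\xi$ be the convex hull of those vertices of $X$ that are $8\rho$-minimizers of $\bar u+g_\xi$. It depends on $u$ only through its cell. Its vertices are $10\rho$-minimizers of $u+g_\xi$. By Lemma 4.1 with $r=2p+1$, the probability that some $Y_\xi$ has dimension greater than $2p$ is at most
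$$|\Xi|\,R^{O(1)}\rho^{2p+1}\le R^{O(1)}\rho .$$
Fix $\rho=R^{-O(1)}$ so that this is at most $\delta/2$.

*Step 2: exactness on these polytopes.* Condition on a cell for which all $Y_\xi$ have dimension at most $2p$. Fix $Y=Y_\xi$, of dimension $r$. Let $h^Y_u\le h_u$ be the gap function obtained by replacing $X$ with $Y$.

If $r>0$, choose a set $I$ of $r$ coordinates whose projection is injective on $\operatorname{aff}Y$. By Cramer's rule, the inverse map has coefficients bounded by $R^{O(1)}$. The projected polytope has integer vertices in $[0,K]^r$. It has at most $(K+1)^{r(r+1)}$ faces, because each face is determined by at most $r+1$ vertices. Its number $\Delta$ is at least $(\sqrt rK)^{-r}$, because each squared distance in the definition of $\Delta$ is a quotient of integer Gram determinants.

Condition also on the $u_j$ with $j\notin I\cup\{0\}$, and absorb their contribution into the numerators. The vector $(u_0,u_I)$ remains uniform in a cube of side $\sigma'$. Theorem 4.1 thus applies in dimension $r$ with $M=R^{O(1)}$. Admissible functions remain admissible in the new coordinates after division by $R^{O(1)}$.

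Hence there is a $T=R^{O(1)}\ge1$ such that, except with conditional probability $\delta/(2|\Xi|)$,
$$\min\{\tilde f(z^*)\mid z^*\in S\times Y,\ h^Y_u(z^*)=0\}\le\tilde f(z')+Th^Y_u(z')\tag{12}$$
for all admissible $\tilde f$ and all $z'\in S\times Y$. For $r=0$ this inequality is trivial. With probability at least $1-\delta$, therefore, (12) holds for every $Y_\xi$. Fix such a $u$.

*Step 3: return to $X$.* Put
$$\Gamma=8L^5/\rho^2,\qquad A=7\Gamma TL^4/\rho=R^{O(1)}.$$
Let $t>A$, let $f$ be admissible, and let $z=(\lambda,x)$ solve (P$_t$). Suppose $\varepsilon:=h_u(z)>0$. Proposition 2.1 gives $A\varepsilon\le L$. Choose $\xi\in\Xi$ within $\rho/L$ of $\xi(z)$, and put $Y=Y_\xi$.

If $|z''-z|\le\rho/L^2$, then $u+g_{\xi(z'')}$ and $\bar u+g_\xi$ differ by at most $3\rho$ on $X$. At every vertex outside $Y$, the first function therefore exceeds its minimum by more than $\rho$. By (11),
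$$h_u(z'')=h^Y_u(z'')\quad\text{if } z''\in S\times Y \text{ and } |z''-z|\le\rho/L^2.\tag{13}$$

At $x$, the function $u+g_{\xi(z)}$ exceeds its minimum by $\varepsilon/b_\lambda(x)\le L\varepsilon$. So, in any representation of $x$ as a convex combination of vertices, those outside $Y$ have total weight at most $L\varepsilon/\rho$. Transfer this weight to a vertex of $Y$. We obtain $z'\in S\times Y$ with
$$|z'-z|\le\frac{L^2\varepsilon}{\rho}\le\frac{\rho}{2L^2},\qquad h^Y_u(z')\le h_u(z')\le\frac{2L^3\varepsilon}{\rho}.$$

The function $\tilde f=(f+\Gamma|\cdot-z'|^2)/(3\Gamma L)$ is admissible. By (12), some $z^*\in S\times Y$ with $h^Y_u(z^*)=0$ satisfies
$$f(z^*)+\Gamma|z^*-z'|^2\le f(z')+6\Gamma TL^4\varepsilon/\rho\le f(z)+A\varepsilon.\tag{14}$$
In particular $\Gamma|z^*-z'|^2\le2L$, that is, $|z^*-z'|\le\rho/(2L^2)$. Now (13) gives $h_u(z^*)=0$, and (14) gives
$$f(z^*)+th_u(z^*)<f(z)+th_u(z).$$
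This contradicts the optimality of $z$. Hence every solution of (P$_t$) is feasible for (P), and $t$ is exact. ∎

*Comment.* Under the assumptions of Theorem 4.2, consider the doubling scheme of [12, Section 3], started at $t=1$ with an admissible objective. For fixed $p$, it stops after $O(\log(2nK/(\sigma\delta)))$ penalized problems with probability at least $1-\delta$. On the unperturbed Example 1 it never stops.

All the theorems concern the perturbed problem, and we do not estimate how far its optimal value lies from the unperturbed one. Remark 1 proves optimality of the exponent only for the uniform threshold of Theorem 3.1. Whether it can be improved for one fixed objective, or within the affine fractional class, is left open.
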